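# ON THE BEST USE OF DIRECTIONS IN CONVEX MINIMIZATION WITHOUT LINE SEARCH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a bounded convex function on a compact convex set cannot be evaluated, but that at any point one can obtain an interval along which an exact line search would multiply the error by at most a given $\theta<1$. Vaserstein found the best damping sequence for such directions; its error after $T$ steps is of order $1/T$. We show that in every fixed dimension $d$ a method which sees only the intervals can attain the error $O(\exp(-cT^{1/(2d)}))$, with constants depending on $d$ and $\theta$. When $\theta=0$, it takes $O(d^3\ln(2d/\varepsilon))$ intervals to reach relative accuracy $\varepsilon$. On the other hand, among bounds independent of the dimension, Vaserstein's is exactly the best for all methods, including randomized methods with memory. Only the intervals are counted, not the computation between them.

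## 1. Methods without line search

Let $X$ be a non-empty compact convex subset of $\mathbb R^d$, and let $f$ be a bounded convex function on $X$. Following Vaserstein [14], we write $f(Y)$ for the infimum of $f$ on a subset $Y$. We fix a number $F>0$ such that $f\le f(X)+F$ on $X$, and a number $\theta$ with $0\le\theta<1$. Nothing else is assumed about $f$.

All information on $f$ comes from *queries*. At step $t$ we name a point $x_{t-1}$ of $X$ and receive a point $y_t$ of $X$ such that

$$f([x_{t-1},y_t])-f(X)\le\theta\,\bigl(f(x_{t-1})-f(X)\bigr).\tag{1}$$

The *rule* producing $y_t$ is unknown, and it may depend on $f$ and on all the queries so far. A *method* knows $X$, $\theta$ and the number $T$ of queries allowed. It chooses each point on the basis of the earlier answers, and finally names a point $x_T$ of $X$. Its *error* is $f(x_T)-f(X)$.

With an exact line search, (1) would give an error of at most $\theta^TF$. But a method in our sense cannot evaluate $f$ or compare two of its values, so it does not know where on $[x_{t-1},y_t]$ the good points lie. The traditional remedy is a damping sequence $\{\alpha_t\}$ in $[0,1]$, fixed in advance:

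$$x_t=(1-\alpha_t)x_{t-1}+\alpha_ty_t.\tag{2}$$

Set $D_0=1$ and, for $t\ge1$,

$$A_t=\frac{(1-\theta)D_{t-1}}{1+(1-2\theta)D_{t-1}},\qquad D_t=(1-A_t+\theta A_t)D_{t-1}=\theta(1-A_t)D_{t-1}+A_t.\tag{3}$$

Vaserstein [14, Theorem 3] proved that $\alpha_t=A_t$ is the best damping sequence, that it gives

$$f(x_T)-f(X)\le FD_T,\tag{4}$$

and that $D_T\sim(1-\theta)^{-2}T^{-1}$ as $T\to\infty$.

We ask whether the fall from $\theta^T$ to $1/T$ is the price of giving up the line search, or only the price of the form (2). The answer depends on whether the dimension is bounded.

When $d$ is fixed, the error $\varepsilon F$ can be reached with $O(\ln^{2d}(1/\varepsilon))$ queries instead of $O(1/\varepsilon)$, the constant depending only on $d$ and $\theta$ (Theorem 1). This is our main result. When $\theta=0$, the number of queries is even polynomial in $d$ and linear in $\ln(1/\varepsilon)$ (Theorem 3). When $d$ is not bounded, (4) cannot be improved for any $T$ and $\theta$, by any method (Theorem 4). As in Nemirovsky and Yudin [10], we count only the queries. Our methods are not claimed to be computationally efficient.

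The cutting plane methods of [10] do not apply here, because an answer is not a cut. Indeed, let $z$ be any point of $X$ off the line through $x$ and $y$. The distance to $[y,z]$ is a convex function which has a minimum at $z$, is positive at $x$, and admits $y$ as an answer at $x$ with $\theta=0$.

The fast methods which we know for related problems all use more information. Those of Scheinberg and Xiong [12] and of Richtárik and Mahran [11] dispense with the values of $f$, but they compare them. Shivaswamy and Joachims [13] learn from improved points, and Jin, Murphey, Lu and Mou [8] from improving directions; in both works the objective is linear in known features. Chen, Li and Yannakakis [3] and Haslebacher, Lill, Schnider and Weber [6] find fixed points of contractions in polynomially many queries, for a known $\ell_p$ norm. For general Lipschitz maps $x\mapsto y$ in dimension $d\ge3$, finding an $\varepsilon$-approximate fixed point takes a number of queries which grows as a power of $1/\varepsilon$; see Hirsch, Papadimitriou and Vavasis [7]. Under the condition (1) alone and for $d\ge2$, we know of no earlier bound better than (4) for the error of a named point.

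**Example.** A low dimension does not help the procedure (2). Let $X=[0,1]$ and $\theta=0$, and fix $x_0$ and $\{\alpha_t\}$. Then $x_T=\pi_0x_0+\sum_{t\ge1}\pi_ty_t$ with fixed weights $\pi_t\ge0$ whose sum is $1$. By symmetry, let $x_0\ge1/2$. If $\pi_0\ge2/(T+2)$, take $f(x)=x$ and all $y_t=0$. Otherwise $\pi_s\ge1/(T+2)$ for some $s\ge1$; take $f(x)=|x-x_0|/x_0$, $y_s=0$, and $y_t=x_0$ for $t\ne s$. In both cases (1) holds, $F=1$, and the error is at least $1/(T+2)$.

## 2. Convergence when the dimension is fixed

**Theorem 1.** *For each $d\ge1$ there are constants $C_d,c_d>0$ such that the following holds for every non-empty compact convex $X\subset\mathbb R^d$ and every $\theta\in[0,1)$.*

*(a) For $0<\varepsilon\le1/2$ there is a deterministic method which makes at most*

$$C_d\left(\frac1{1-\theta}\,\ln\frac2{(1-\theta)\varepsilon}\right)^{2d}$$

*queries and has error at most $\varepsilon F$, for all $f$ as above and all rules satisfying (1).*

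*(b) For $T\ge1$ there is a deterministic method which makes at most $T$ queries and, for all such $f$ and rules, has error at most*

$$\frac{4F}{1-\theta}\exp\bigl(-c_d(1-\theta)T^{1/(2d)}\bigr).$$

We use induction on the dimension, as in the nested bisection for contraction maps [5]. We also keep a simplex on which $f$ is known to be small, and enlarge it by exchanging vertices, as in Lenstra [9].

The difficulty is that the answers do not stay in a given hyperplane. We can project an answer to the hyperplane from the center of our simplex, but this preserves (1) only when the answer points away from the center. To deal with the other answers we use *other* functions which agree with all that has been observed. These functions are minimized first, and where they are small the answers point the right way. So the induction requires a statement about several functions with priorities.

Fix an integer $m\ge1$ and numbers $0<\eta\le1$, $0<\tau\le1/2$. A *list* is a sequence $g=(g_1,\dots,g_m)$ of convex functions $X\to[0,1]$. The *record* is the set of all pairs (query, answer) obtained so far. We say that $g$ *fits* the record if the following holds for every pair $(x,y)$ in it: for each $j$ such that $g_l(x)\le\tau$ for all $l<j$, there is $z\in[x,y]$ with

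$$g_l(z)\le g_l(x)\quad(l<j),\qquad g_j(z)\le(1-\eta)g_j(x).\tag{5}$$

As the record grows, the set of fitting lists can only shrink.

**Theorem 2.** *Let $X$ be a non-empty compact convex set of dimension at most $d$, and set*

$$\Lambda=\frac m\eta\log_2\frac m{\eta\tau}.$$

*There is a deterministic method which, whatever answers in $X$ it receives, stops after at most $C'_d\Lambda^{2d}$ queries and names a point $\bar x\in X$ such that $g_l(\bar x)\le\tau$ for all $l$ and all lists $g$ fitting its record. Here $C'_d$ depends only on $d$.*

*Proof of Theorem 1:* Take $m=1$, $g_1=(f-f(X))/F$, $\eta=(1-\theta)/2$ and $\tau=\varepsilon$. Then (1) implies (5), whether or not the infimum in (1) is attained. So (a) follows from Theorem 2.

For (b), set $c_d=C_d^{-1/(2d)}$ and write the asserted bound as $2\varepsilon F$. If $\varepsilon\le1/2$, apply (a). Otherwise any point of $X$ will do. ∎

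*Proof of Theorem 2:* If $X$ is a single point, we query it once. Then (5) shows successively that $g_1,\dots,g_m$ vanish there.

Since $\Lambda\ge1$, we may now assume that $X$ has dimension exactly $d\ge1$ and that the theorem holds for $d-1$. The letters $C$ and $c$ denote positive constants depending only on $d$. Set

$$R=6d^2,\quad R'=(6d+1)R,\quad\kappa=\frac1{4R'},\quad P=\left\lceil\frac{\ln(2/\tau)}{\kappa\eta}\right\rceil,\quad\sigma=\frac{\tau}{4(d+1)mP}.$$

**(a) The outer procedure.** We keep a $d$-dimensional simplex $S\subset X$, an index $i$, and numbers $\lambda_1,\dots,\lambda_i\ge0$ such that

$$g_l\le\lambda_l\ \text{ on }S\quad\text{for all }l\le i\text{ and all fitting lists }g.\tag{6}$$

At the start, $S$ is a simplex of maximal volume in $X$, $i=1$, and $\lambda_1=1$. The work is divided into *rounds*. We will check that at the beginning of each round

$$\lambda_l+2\sigma\le\tau\quad(l<i).\tag{7}$$

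In each round we use affine coordinates in which $S$ is a regular simplex whose inscribed ball is the unit ball $B$ with center $0$. The vertices $p_0,\dots,p_d$ of $S$ then have norm $d$. For a list $g$ define the convex sets

$$K(g)=\{x\in X:\ g_l(x)\le\lambda_l+2\sigma\text{ for all }l\le i\},$$

$$Z(g)=\{x\in K(g):\ g_i(x)\le(1-\eta)(\lambda_i+2\sigma)\}.$$

In (b)–(d) we show how a round achieves one of the following two outcomes.

(I) A point $\bar x\in X$ is found such that $|\bar x|\ge R/2$ and $\bar x\in K(g)$ for all fitting $g$.

(II) The set $Z(g)$ meets $R'B$ for all fitting $g$.

In the case (I), the barycentric coordinates of $\bar x$ are $(1+\langle p_k,\bar x\rangle/d)/(d+1)$. Since $B\subset S$, we have $\langle p_k,\bar x\rangle\ge|\bar x|\ge3d^2$ for some $k$, and the corresponding coordinate is at least $2$. We replace $p_k$ by $\bar x$, which at least doubles the volume of $S$. We add $2\sigma$ to each of $\lambda_1,\dots,\lambda_i$. Then (6) still holds.

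In the case (II), let $g$ fit and let $z\in Z(g)\cap R'B$. For $x\in\frac12S$ we have

$$x-\kappa z\in\tfrac12S+\tfrac14B\subset(1-\kappa)S.$$

So $x=\kappa z+(1-\kappa)x'$ with $x'\in S$. By convexity, (6) still holds if we replace $S$ by $\frac12S$, add $2\sigma$ to $\lambda_l$ for $l<i$, and replace $\lambda_i$ by $(1-\kappa\eta)\lambda_i+2\sigma$.

When (II) has occurred $P$ times with the index $i$, we pass to the index $i+1$ and set $\lambda_{i+1}=1$. If $i=m$, we stop instead and name any point of $S$.

The volume of $S$ never exceeds its initial value, and each outcome (II) divides it by $2^d$. Hence at any moment (I) has occurred at most $d$ times as often as (II), and there are at most $(d+1)mP$ rounds in all. Since $(1-\kappa\eta)^P\le\tau/2$, after $s$ rounds every completed index $l$ has $\lambda_l\le\tau/2+2\sigma s$. This proves (7). It also shows that at the end $\lambda_l\le\tau$ for all $l$, so the named point is as required.

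The volume of $S$ is always at least $2^{-dmP}$ times the maximal one. So the barycentric coordinates of any point of $X$ are at most $2^{dmP}$ in absolute value. Thus in every round

$$X\subset\rho B,\qquad\text{where }\rho=d(d+1)2^{dmP}.\tag{8}$$

**(b) Witnesses.** Consider one round. By (5) and (7), if $g$ fits, $(x,y)$ is in the record, and $x\in K(g)$, then

$$\text{there is }z\in[x,y]\cap Z(g)\text{ with }g_l(z)\le g_l(x)\text{ for all }l\le i.\tag{9}$$

We begin the round by querying $0$. After this, $Z(g)$ is non-empty for all fitting $g$.

Fix a set $O$ of at most $C$ points on the sphere of radius $R$ such that every point of the sphere is within $1/4$ of $O$. For $o\in O\cap X$, a *witness at $o$* is a pair $(g,\nu)$, where $g$ is a list fitting the current record, $\nu\in\mathbb R^d$, and

$$g_l(o)\le\lambda_l+\sigma\ \ (l\le i),\qquad\langle\nu,o\rangle=1,\qquad|\nu|\le2/R,\qquad\langle\nu,z\rangle\ge6d\ \text{ for all }z\in Z(g).$$

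Let $N_o$ be the convex hull of the vectors $\nu$ of all witnesses at $o$. It lies in the hyperplane $\langle\cdot,o\rangle=1$, and it can only shrink during the round. Let $\operatorname{vol}$ denote volume in this hyperplane; when $d=1$, a point has volume $1$. Let $v$ be the volume of a $(d-1)$-dimensional ball of radius $1/(2R\rho)$.

We claim that *if $\operatorname{vol}N_o<v$ for all $o\in O\cap X$, then (II) holds.*

Suppose that $g$ fits and that $Z(g)$ misses $R'B$. Let $z^*$ be the point of the closure of $Z(g)$ nearest to $0$, and set $e=z^*/|z^*|$. Then $\langle e,z\rangle\ge|z^*|\ge R'$ on $Z(g)$. Choose $o\in O$ with $|o-Re|\le1/4$, and $z_0\in Z(g)$ with $|z_0-z^*|\le1/2$. For $\mu=R/|z^*|\le1/2$ we have

$$|o-\mu z_0|\le1/2\le1-\mu.$$

So $o=\mu z_0+(1-\mu)b$ with $b\in B$. Therefore $o\in X$, and $g_l(o)\le\lambda_l+2\mu\sigma\le\lambda_l+\sigma$ for $l\le i$.

Since $R-1/4\le\langle e,o\rangle\le R$, the vector $\nu^*=e/\langle e,o\rangle$ satisfies $|\nu^*|\le3/(2R)$, and $\langle\nu^*,z\rangle\ge6d+1$ on $Z(g)$. By (8), $(g,\nu)$ is a witness at $o$ whenever $\langle\nu,o\rangle=1$ and $|\nu-\nu^*|\le1/(2R\rho)$. Thus $\operatorname{vol}N_o\ge v$, which proves the claim.

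**(c) A run in a hyperplane.** Suppose that $\operatorname{vol}N_o\ge v$ for some $o\in O\cap X$. We show that one run of the method for dimension $d-1$ either achieves (I) or multiplies $\operatorname{vol}N_o$ by at most $1-c$.

Let $N$ be the closure of $N_o$ before the run. Let $\Sigma$ be a simplex of maximal volume in $N$, with vertices $s_1,\dots,s_d$ and barycenter $n_0$. By maximality, every $\nu\in N$ is an affine combination $\sum\beta_rs_r$ with $|\beta_r|\le1$. In particular, $\operatorname{vol}N\le C\operatorname{vol}\Sigma$. Set

$$n_r=\frac{s_r+n_0}2\quad(1\le r\le d),\qquad h(u)=\langle n_0,u\rangle,$$

$$W=\{u:\ \langle n_r,u\rangle\ge0\text{ for }1\le r\le d\}.$$

The set $W$ is a convex cone. Since $n_0$ is the mean of $n_1,\dots,n_d$, we have $h\ge0$ on $W$. Moreover,

$$|\langle\nu,u\rangle|\le\sum_{r=1}^d|2\langle n_r,u\rangle-h(u)|\le3d\,h(u)\quad\text{for }\nu\in N,\ u\in W.\tag{10}$$

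The set

$$X'=\{x\in X\cap W:\ h(x)=1\}$$

is compact and convex, contains $o$, and has dimension at most $d-1$. Its points have norm at least $1/|n_0|\ge R/2$.

We run the method of the induction hypothesis on $X'$, with the parameters

$$m'=(d^2+1)m,\qquad\eta'=\eta/2,\qquad\tau'=\sigma.$$

When it queries $x$, we make the same query in $X$ and receive $y$. Writing $\pi(z)=z/h(z)$, we pass to it the answer

$$y'=\begin{cases}\frac12\bigl(x+\pi(y)\bigr)&\text{if }y-x\in W,\\ o&\text{otherwise.}\end{cases}$$

In the first case $y\in W$ and $h(y)\ge1$, so $\pi(y)\in[0,y]\subset X$. Hence $y'\in X'$ in both cases. Let $\bar x\in X'$ be the point named by this run.

Now consider the set $N_o$ after the run. Suppose that it does not contain some $n_r$ with $1\le r\le d$. If $d=1$, it is then empty. If $d\ge2$, it misses an open half-space of the hyperplane with $n_r$ on the boundary. All barycentric coordinates of $n_r$ in $\Sigma$ are at least $1/(2d)$, so the part of $\Sigma$ in this half-space has volume at least $c\operatorname{vol}\Sigma$. In both cases $\operatorname{vol}N_o$ has been multiplied by at most $1-c$, with a possibly smaller $c$.

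It remains to show that if $n_1,\dots,n_d$ all lie in $N_o$ after the run, then $\bar x$ achieves (I).

**(d) A list which fits the run.** Set $q=d^2$. By Carathéodory's theorem, after the run there are witnesses $(g^1,\nu_1),\dots,(g^q,\nu_q)$ at $o$, not necessarily distinct, such that every $n_r$ lies in the convex hull of the $\nu_k$. Thus $\nu_k\in N$ for all $k$, and

$$u\in W\quad\text{whenever }\langle\nu_k,u\rangle\ge0\text{ for all }k\le q.\tag{11}$$

Let $g^{q+1}$ be an arbitrary list fitting the record after the run. Set

$$\varphi^k_l=\max(g^k_l-\lambda_l-\sigma,\,0)\qquad(1\le k\le q+1,\ 1\le l\le i).$$

These are convex functions $X\to[0,1]$. They all vanish at $0$ by (6), and those with $k\le q$ also vanish at $o$. A point $x$ lies in $K(g^k)$ if and only if $\varphi^k_l(x)\le\sigma$ for all $l\le i$.

Restrict these functions to $X'$ and arrange them in the order

$$\varphi^1_1,\dots,\varphi^1_i,\ \varphi^2_1,\dots,\varphi^2_i,\ \dots,\ \varphi^{q+1}_1,\dots,\varphi^{q+1}_i.$$

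Append zero functions to obtain a list $\Phi$ of length $m'$. We will prove that $\Phi$ fits the record of the pairs $(x,y')$, with the parameters $\eta',\tau'$. The induction hypothesis then gives $\bar x\in K(g^{q+1})$. Since $g^{q+1}$ was arbitrary, this is (I).

Fix a query $x\in X'$ of the run, with its answers $y$ and $y'$. Suppose that $k\le q$ and $x\in K(g^k)$. By (9) there is $z_k\in[x,y]$ with

$$\langle\nu_k,z_k\rangle\ge6d,\qquad\varphi^k_l(z_k)\le\varphi^k_l(x)\quad(l\le i).\tag{12}$$

By (10), $\langle\nu_k,x\rangle\le3d$. So $\langle\nu_k,y-x\rangle>0$ for every such $k$.

*Case 1: $y-x\notin W$.* By (11) and the last inequality, $x\notin K(g^k)$ for some $k\le q$. So one of the first $qi$ entries of $\Phi$ exceeds $\sigma$ at $x$, and (5) is required only for entries among the first $qi$. These all vanish at $y'=o$. Hence (5) holds with the point $o$.

*Case 2: $y-x\in W$.* Then $[x,y]\subset W$, $h\ge1$ on $[x,y]$, and $\pi$ maps $[x,y]$ into $[x,\pi(y)]$. Each $\varphi=\varphi^k_l$ is convex, non-negative and zero at $0$, so

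$$\varphi(\pi(z))\le\varphi(z)\quad\text{for }z\in[x,y].\tag{13}$$

We first show that

$$\varphi^k_l\le\varphi^k_l(x)\ \text{ on }[x,y']\quad\text{whenever }k\le q,\ x\in K(g^k),\ l\le i.\tag{14}$$

By (10) and (12), $h(z_k)\ge2$. In particular, $h(y-x)>0$. With $w=(y-x)/h(y-x)-x$, a direct computation gives

$$\pi(z)=x+\Bigl(1-\frac1{h(z)}\Bigr)w\quad\text{for }z\in[x,y].$$

So $\pi(z_k)=x+aw$ with $a\ge1/2$, while $y'=x+a'w$ with $0\le a'\le1/2$. Hence $[x,y']\subset[x,\pi(z_k)]$, and (14) follows from (12), (13) and convexity.

Now let $\varphi^k_j$, where $k\le q+1$, be an entry all of whose predecessors in $\Phi$ are at most $\sigma$ at $x$. For $l<j$ we have $g^k_l(x)\le\lambda_l+2\sigma\le\tau$ by (7). Since $g^k$ fits, there is $z\in[x,y]$ satisfying (5) for $g^k$ and $j$. Subtracting a non-negative constant from a function and taking the positive part preserves the inequalities (5). So

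$$\varphi^k_l(z)\le\varphi^k_l(x)\quad(l<j),\qquad\varphi^k_j(z)\le(1-\eta)\varphi^k_j(x).$$

The point $z'=\frac12(x+\pi(z))$ lies in $[x,y']$. By (13) and convexity,

$$\varphi^k_l(z')\le\varphi^k_l(x)\quad(l<j),\qquad\varphi^k_j(z')\le(1-\eta/2)\varphi^k_j(x).$$

The other predecessors have upper indices $k'<k$. For them $x\in K(g^{k'})$, so by (14) they are no larger at $z'$ than at $x$. Thus (5) holds for this entry of $\Phi$. For the appended zero functions it holds with the point $x$. So $\Phi$ fits.

**(e) The number of queries.** In a round we repeat (c) until (I) is achieved or $\operatorname{vol}N_o<v$ for all $o\in O\cap X$. In the second case (II) holds by (b). Initially $\operatorname{vol}N_o\le(4\rho)^{d-1}v$, so a round has at most $C\ln(4\rho)$ runs.

We have $mP\le C\Lambda$. Hence there are at most $C\Lambda$ rounds, and by (8) each has at most $C\Lambda$ runs. Also $1/\sigma\le C(m/(\eta\tau))^2$, so the number $\Lambda'$ formed from $m',\eta',\tau'$ is at most $C\Lambda$. Each run therefore makes at most $C\Lambda^{2d-2}$ queries, and the total is at most $C\Lambda^{2d}$. None of these counts uses the existence of a fitting list, so they hold for arbitrary answers. ∎

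**Remark.** One reason given in [14] for using damping is its tolerance of errors. The method of Theorem 1 tolerates additive errors in (1). Suppose that (1) holds only with a number $\delta\ge0$ added to its right-hand side. Then it holds exactly for the convex function

$$\max\bigl(f-f(X)-\delta/(1-\theta),\ 0\bigr).\tag{15}$$

So the error bounds of Theorem 1 increase by at most $\delta/(1-\theta)$.

**Remark.** A rate faster than every power of $T$ does not require knowing $\theta$. For $T\ge3$, apply Theorem 1(b) with $1-1/\ln T$ in place of $\theta$. For each $\theta<1$ and all large $T$, the error is at most $4F\ln T\cdot\exp(-c_dT^{1/(2d)}/\ln T)$.

**Example.** Let $f$ be the distance, in some norm, to a non-empty convex subset of $X$. This is the search problem of [14, Section 1]. Theorem 1 solves it with neither the subset nor the norm known to the method.

## 3. Convergence when $\theta=0$

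When $\theta=0$, every interval comes arbitrarily close in value to the infimum of $f$. The best damping sequence is then $1/(t+1)$, and $D_T=1/(T+1)$. In this case we obtain exponential convergence with polynomial dependence on the dimension.

**Theorem 3.** *There is an absolute constant $C$ such that, for $\theta=0$, every non-empty compact convex $X\subset\mathbb R^d$ and every $0<\varepsilon\le1/2$, some deterministic method has error at most $\varepsilon F$ after at most $Cd^3\ln(2d/\varepsilon)$ queries.*

The proof reweights constraints in the manner of Clarkson [4]. The query point is an analogue of the deep point of a hyperplane arrangement of Amenta, Bern, Eppstein and Teng [1], and we obtain it by the fixed point argument of Browder [2].

*Proof:* We may assume that $X$ has dimension $d\ge1$, $f(X)=0$ and $F=1$. Using a simplex of maximal volume as in Section 2, choose coordinates in which $B\subset X\subset\rho B$, where now $\rho=d(d+1)$. Set $r=\varepsilon/6$. The convex set $Z=\{x\in X:f(x)\le\varepsilon/2\}$ is non-empty, and by (1) it meets every interval $[x_{t-1},y_t]$.

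Let $\mathcal H$ be the family of half-spaces $\{x:\langle a,x\rangle\le b\}$, where $a$ runs over an $r/(4\rho)$-net of the unit sphere, and $b$ over the multiples of $r/2$ with $|b|\le\rho+r$. The net can be chosen so that $\ln|\mathcal H|=O(d\ln(2d/\varepsilon))$. Rounding a separating half-space to a member of $\mathcal H$ loses at most $r/2$ through $a$ and at most $r/2$ through $b$. So, for $x\in X$,

$$\operatorname{dist}(x,Z)>2r\ \text{ implies that }\ \operatorname{dist}(x,H)>r\text{ for some }H\in\mathcal H\text{ containing }Z.\tag{16}$$

We keep weights $w_H\ge0$, initially equal to $1$. Set

$$\psi_H(x)=\min\bigl(1,\operatorname{dist}(x,H)/r\bigr),\qquad V(x)=\sum_Hw_H\psi_H(x),\qquad V(x,y)=\sum_{H\not\ni y}w_H\psi_H(x).$$

We claim that there is $x\in X$ such that

$$V(x,y)\ge V(x)/(d+1)\quad\text{for all }y\in X.\tag{17}$$

Otherwise the relatively open sets $U_y=\{x\in X:V(x,y)<V(x)/(d+1)\}$ cover $X$. Take a finite subcover $\{U_{u_k}\}$ and a subordinate partition of unity $\{\chi_k\}$. By Brouwer's theorem, the map $x\mapsto\sum\chi_k(x)u_k$ has a fixed point $x$. By Carathéodory's theorem, $x$ is a convex combination of at most $d+1$ points $u_k$ with $x\in U_{u_k}$. The sum of $V(x,u_k)$ over these points is less than $V(x)$. So some $H$ with $\psi_H(x)>0$ contains all of them. Then $H$ contains $x$, a contradiction.

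At each step we query a point $x$ satisfying (17) and receive $y$. We *discard* every $H$ containing neither $x$ nor $y$, by setting $w_H=0$. We multiply every other weight by $1+\psi_H(x)/(d+1)$. A half-space containing $Z$ is never discarded, because $[x,y]$ meets $Z$.

The discarded weight is at least $V(x,y)$, and the added weight is at most $V(x)/(d+1)$. So the total weight never exceeds $|\mathcal H|$. It follows that a half-space which has not been discarded is at distance greater than $r$ from at most

$$\frac{\ln|\mathcal H|}{\ln(1+1/(d+1))}\le2(d+1)\ln|\mathcal H|$$

of the queries, counted with repetitions.

We stop as soon as the number of queries exceeds $2(d+1)^2\ln|\mathcal H|$. Consider the convex sets $\{x\in X:\operatorname{dist}(x,H)\le r\}$, for the $H$ not discarded. Any $d+1$ of them contain a common query. By Helly's theorem they all have a common point $\bar x$, which can be chosen from the record alone.

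By (16) there is $z\in Z$ with $|\bar x-z|\le3r$. We name the point $(1-3r)\bar x$. It equals $(1-3r)z+3rb$ for some $b\in B$, so the value of $f$ there is at most $\varepsilon/2+3r=\varepsilon$. ∎

## 4. The best method when the dimension is not bounded

A *randomized method* is a method which depends measurably on a random seed. The function and the rule are fixed before the seed is drawn. We show that in high dimension neither memory nor randomization improves (4). The examples grow out of the simplex examples of [14, Section 2], which were made for a fixed sequence in (2). The new point is that the numbers $A_t$, which are the best stepsizes, also serve as the right probabilities for a random choice of $f$.

**Theorem 4.** *Fix $\theta\in[0,1)$ and $T\ge1$, and let $D_T$ be given by (3).*

*(a) Let $0<\gamma<1$ and $M=\lceil14/((1-\theta)\gamma)\rceil$. Let $X$ be a simplex with $n\ge T+1+8T^2M^3/\gamma$ vertices. For every randomized method with $T$ queries there are a piecewise linear convex $f:X\to[0,1]$ with $f(X)=0$ and a rule satisfying (1) such that*

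$$\mathbb E\,f(x_T)\ge D_T-\gamma.$$

*(b) Consequently, $D_T$ is the least number $D$ such that, on every finite-dimensional compact convex set, some randomized method with $T$ queries guarantees an expected error of at most $FD$. It is attained by (2) with $\alpha_t=A_t$.*

*Proof:* Part (b) follows from (a) and (4). To prove (a), we construct $f$ and the rule at random, independently of the seed. It suffices to prove the inequality with the expectation taken over this choice as well.

Let $X$ be the standard simplex in $\mathbb R^n$, with vertices $e_1,\dots,e_n$. Write $x(j)$ for the $j$-th coordinate of $x$. Set $y_0=e_1$ and $\Gamma=\{0,1/M,\dots,1\}$.

Choose independent bits $b_1,\dots,b_T$ with $\Pr(b_t=1)=A_t$. Independently, choose a uniformly random injection $k$ of the set of *labels* $\{*\}\cup(\{1,\dots,T\}\times\Gamma)$ into $\{2,\dots,n\}$. Set

$$\xi_t(x)=\sum_{c\in\Gamma}x(k(t,c)),\qquad\zeta_t(x)=\sum_{c\in\Gamma}c\,x(k(t,c)).$$

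Let $G_0(x)$ be the sum of the coordinates of $x$ outside the image of $k$, and define

$$G_t=\begin{cases}G_{t-1}+\zeta_t&\text{if }b_t=0,\\ \max(G_{t-1}-M\xi_t,\ \theta G_{t-1}+\xi_t)&\text{if }b_t=1.\end{cases}$$

By induction, $G=G_T$ is convex, piecewise linear and positively homogeneous. It is $M$-Lipschitz in each coordinate, satisfies $0\le G\le1$ on $X$, and vanishes at $e_{k(*)}$. We take

$$f=\max\Bigl(G-\frac5{(1-\theta)M},\ 0\Bigr).$$

First we run the method against *planned* answers, without regard to (1). Let $\Delta_t$ be the face spanned by $y_0,\dots,y_t$. Let $\hat x_t\in\Delta_t$ be obtained from $x_t$ by moving to $y_0$ all the mass which lies on vertices outside $\Delta_t$. The planned answer to $x_{t-1}$ is $y_t=e_{k(t,c_t)}$, where $c_t$ is the least element of $\Gamma$ with $c_t\ge\theta G(\hat x_{t-1})$.

On $\Delta_t$ we have $G=G_t$. So $G(y_0)=1$, and for $p\in\Delta_{t-1}$ and $0\le\alpha\le1$,

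$$G((1-\alpha)p+\alpha y_t)=\begin{cases}(1-\alpha)G(p)+\alpha c_t&\text{if }b_t=0,\\ \max\bigl((1-\alpha)G(p)-M\alpha,\ \theta(1-\alpha)G(p)+\alpha\bigr)&\text{if }b_t=1.\end{cases}\tag{18}$$

By (18) and induction, $c_t$ is determined by the seed, the bits and $y_1,\dots,y_{t-1}$. Hence, given the seed, all the bits and $y_1,\dots,y_t$, the unused labels are placed uniformly on the remaining $n-1-t$ vertices. In particular, $(y_1,\dots,y_T)$ is independent of the seed and the bits. So the bits are independent of the seed and the planned answers taken together.

Define affine functions $h_t$ on $\Delta_t$ by $h_0(y_0)=1$ and

$$h_t((1-\alpha)p+\alpha y_t)=\begin{cases}(1-\alpha)h_{t-1}(p)+\alpha\theta h_{t-1}(\hat x_{t-1})&\text{if }b_t=0,\\ \theta(1-\alpha)h_{t-1}(p)+\alpha&\text{if }b_t=1.\end{cases}$$

By (18) and induction, $h_t\le G$ on $\Delta_t$.

Fix the seed and the planned answers, and hence all the points $\hat x_t$. We claim that the mean of $h_t$ over the bits equals $D_t$ at every point of $\Delta_t$. This is clear for $t=0$. Suppose that it holds for $t-1$. Since $h_{t-1}$ does not depend on $b_t$, the mean of $h_t((1-\alpha)p+\alpha y_t)$ is

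$$(1-\alpha)(1-A_t+\theta A_t)D_{t-1}+\alpha\bigl(\theta(1-A_t)D_{t-1}+A_t\bigr),$$

which equals $D_t$ by (3). So, in the planned run,

$$\mathbb E\,G(\hat x_T)\ge D_T.\tag{19}$$

Call the planned run *regular* if, for each $t=0,\dots,T$, the mass of $x_t$ on labeled vertices outside $\Delta_t$ is at most $M^{-2}$. There are at most $2TM$ labels, so the expectation of this mass is at most $2TM/(n-1-T)$. By Markov's inequality, the run fails to be regular with probability at most

$$\frac{4T^2M^3}{n-1-T}\le\frac\gamma2.$$

The function $G$ depends on the unlabeled coordinates only through their sum. So in a regular run, replacing $x_t$ by $\hat x_t$ in any convex combination changes the value of $G$ by at most $2/M$.

Apply (18) with $p=\hat x_{t-1}$, taking $\alpha=1$ if $b_t=0$ and $\alpha=1/M$ if $b_t=1$. In both cases the value is at most $\theta G(\hat x_{t-1})+1/M$. So in a regular run

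$$G([x_{t-1},y_t])\le\theta G(x_{t-1})+5/M\quad\text{for all }t.$$

As in (15), it follows that all the planned answers satisfy (1) for $f$.

Our rule gives the planned answers as long as they satisfy (1). From the first failure on, it answers with the minimum point $e_{k(*)}$. This rule always satisfies (1), and it reproduces the planned run whenever that run is regular. Using (19), $f\ge0$ and $G\le1$, we obtain

$$\mathbb E\,f(x_T)\ge D_T-\frac\gamma2-\frac2M-\frac5{(1-\theta)M}\ge D_T-\gamma.\qquad∎$$

**Remark.** For fixed $\theta$ and $\gamma=D_T/2$, the simplex in Theorem 4 needs only $O(T^6)$ vertices. So the bounds in Theorems 1(a) and 3 must grow at least as a positive power of $d$. For $\theta>0$ we do not know whether a number of queries polynomial in $d$ and $\ln(1/\varepsilon)$ suffices, nor whether the exponent $2d$ in Theorem 1(a) can be replaced by $1$.

## References

1. N. AMENTA, M. BERN, D. EPPSTEIN, S.-H. TENG, Regression depth and center points, *Discrete Comput. Geom.* 23 (2000), 305–323.
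2. F. E. BROWDER, The fixed point theory of multi-valued mappings in topological vector spaces, *Math. Ann.* 177 (1968), 283–301.
3. X. CHEN, Y. LI, M. YANNAKAKIS, Computing a fixed point of contraction maps in polynomial queries, *Proc. 56th ACM Symposium on Theory of Computing*, 2024.
4. K. L. CLARKSON, Las Vegas algorithms for linear and integer programming when the dimension is small, *J. ACM* 42 (1995), 488–499.
5. J. FEARNLEY, S. GORDON, R. MEHTA, R. SAVANI, Unique end of potential line, *J. Comput. System Sci.* 114 (2020), 1–35.
6. S. HASLEBACHER, J. LILL, P. SCHNIDER, S. WEBER, Query-efficient fixpoints of $\ell_p$-contractions, arXiv:2503.16089.
7. M. D. HIRSCH, C. H. PAPADIMITRIOU, S. A. VAVASIS, Exponential lower bounds for finding Brouwer fixed points, *J. Complexity* 5 (1989), 379–416.
8. W. JIN, T. D. MURPHEY, Z. LU, S. MOU, Learning from human directional corrections, arXiv:2011.15014.
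9. H. W. LENSTRA, JR., Integer programming with a fixed number of variables, *Math. Oper. Res.* 8 (1983), 538–548.
10. A. S. NEMIROVSKY, D. B. YUDIN, "Problem complexity and method efficiency in optimization," Wiley, 1983.
11. P. RICHTÁRIK, A. MAHRAN, Near-optimal smooth convex optimization with a comparison oracle, arXiv:2611.29533.
12. K. SCHEINBERG, Z. XIONG, Function-free optimization via comparison oracles, arXiv:2604.26867.
13. P. SHIVASWAMY, T. JOACHIMS, Coactive learning, *J. Artificial Intelligence Res.* 53 (2015), 1–40.
14. L. N. VASERSTEIN, On the best choice of a damping sequence in iterative optimization methods, *Publ. Mat.* 32 (1988).
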